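# Almost Every Undirected Network Can Be Steered by the Parameter of the Deformed Consensus Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deformed consensus protocol, identical agents follow a local rule that depends on one scalar $s$, broadcast by a supervisor. This paper determines what the supervisor can achieve on a random undirected network by varying $s$ in $[-1,1]$. Consider the Erdős–Rényi graph $G(n,p)$ with $(\log n)^{C_0}/n\le p\le 1/2$, where $C_0$ is an absolute constant. We prove that, with probability tending to one, every matrix with positive determinant is a positive multiple of a transition matrix of the protocol. For each graph with this property, we find the exact range of dimensions in which every full-rank formation can be driven to every other. We also characterize the tasks that one signal can perform on many such graphs at once. Together with a recent theorem of Xiang, this shows that any assignment of positive-determinant matrices to $n$-vertex graphs that respects relabeling is executed, up to scale, by a single open-loop signal on almost all of them. No bound on the duration of the signals is obtained.

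## 1 Introduction

Consensus protocols coordinate a network through simple rules shared by all its agents [1]. Morbidi [2] embedded the standard protocol in a one-parameter family by replacing the Laplacian with the *deformed Laplacian* $\Delta(s)$. He analyzed stability for constant $s$. He also proposed that a supervisor use $s$ as a control input, and illustrated the idea by switching between behaviors such as clustering and rendezvous. Later work on this matrix, also known as the Bethe Hessian, has concentrated on its spectrum [3, 4, 5]. To our knowledge, the question behind Morbidi's proposal has remained open: which collective behaviors can one broadcast scalar produce?

The closest results concern other kinds of actuation. Additive inputs lead to linear controllability problems [6]. There, O'Rourke and Touri [7] proved Godsil's conjecture that $\dot x=Ax+\mathbf 1u$ is controllable for almost every graph. Such an input steers a state vector, but cannot change the linear map applied to the initial data. Costello and Egerstedt [8] showed that a connected network can implement any linear map with positive determinant, provided that each local weight is an independent input. Graph filters with coefficients common to all agents need far fewer inputs, but implement only polynomials in one matrix [9].

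This paper shows that, on almost every graph, the single parameter $s$ achieves up to scale everything that the independent weights of [8] achieve. There are three results.

- For $(\log n)^{C_0}\le np\le n/2$, with probability tending to one, the protocol on $G(n,p)$ realizes every matrix with positive determinant up to a positive factor (Theorem 1). The lower bound on $np$ is within a polylogarithmic factor of the connectivity threshold.
- On any graph with this property, full-rank formations in $\mathbb R^q$, $q<n$, are exactly controllable if and only if $q$ is at most a spectral threshold. For almost all graphs the threshold is $(1+\sqrt2+o(1))\sqrt n/2$ (Theorem 2).
- Such graphs can be steered independently by the same signal, unless their adjacency and degree matrices are simultaneously similar (Theorem 3). Combined with [16], this removes the need for the supervisor to know the graph, for almost all graphs of a given order (Corollary 1).

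For quantum dynamics on graphs, a Lie algebra computation settles controllability [10]. It does not suffice here, because the group is noncompact and time cannot be reversed. The classical sufficient condition of Jurdjevic and Kupka [11] requires two transposed matrix entries of opposite signs, whereas all our matrices are symmetric. They even conjectured that symmetric single-input systems are never controllable (see [12]), an expectation that is incompatible with Theorem 1.

We rely on the semigroup theory of San Martin and Tonelli [13, 14]. As observed by Castelani et al. [15], it reduces the problem to excluding an invariant cone in each of the $n-1$ nontrivial exterior powers of $\mathbb R^n$. Our work consists in excluding all these cones for a random graph. The spectral gap yields one matrix that rules out the powers $2,\dots,n-2$ together. The two remaining powers are ruled out by fluctuations of the resolvent at the vertices of extreme degree.

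Sect. 2 collects the known results that we use. Sect. 3 proves the main theorem, and Sect. 4 extends it to formations and to unknown graphs. Sect. 5 lists open problems.

## 2 Preliminaries

Let $\mathcal G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_1,\dots,d_n)$. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n$. When $\lambda_1$ is simple, $v$ denotes its nonnegative unit eigenvector and $\Pi=I-vv^T$.

We write $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^T$, $\mathbf e=\mathbf 1/\sqrt n$, and $\mathbf e_i$ for the coordinate vectors. Unmarked norms are Euclidean or spectral. All groups and Lie algebras are real, and $GL_n^+$ is the group of matrices with positive determinant. The map induced by $g$ on $\Lambda^k\mathbb R^n$ is $\Lambda^kg$. Its eigenvalues are the products of $k$ eigenvalues of $g$ with distinct indices.

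**Definition 1 (Proper cone).** A cone is *proper* if it is closed and convex, contains no line, and has nonempty interior. ◇

**Property 1 (Semigroups and cones).**

1. If a set of matrices generates the Lie algebra of a connected matrix Lie group, then the finite products of their exponentials $\exp(tX)$, $t\ge0$, form a semigroup with nonempty interior in that group [17].
2. Let $S\subsetneq (SL_n)^r$ be a semigroup with nonempty interior. Then there are $j\le r$, $k\in\{1,\dots,n-1\}$, and a nonempty compact set of $k$-planes that is invariant under the $j$-th components of $S$ and whose members are all transversal to one fixed $(n-k)$-plane. This is the theorem that the invariant control set of a proper semigroup, in the flag manifold of its type, lies in an open Bruhat cell [13, 14].
3. If a linear map preserves a proper cone, its spectral radius is one of its eigenvalues [18]. ◇

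An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. "Almost all graphs" refers to $G(n,1/2)$. We set
$$\ell=\log n,\qquad \rho=np,\qquad \gamma=\sqrt{np(1-p)}.$$

**Property 2 (Random graphs).** If $\ell^8/n\le p\le1/2$, then $G(n,p)$ has the following properties w.h.p.

1. $\|A-\mathbb EA\|\le2\gamma+O(\gamma^{1/2}\ell)$ [19].
2. The two largest degrees differ by at least $3$, and so do the two smallest [20, Ch. 3].
3. No eigenvector of $A$ has a zero entry [21, Th. 2.8]. ◇

**Property 3 (Concentration and sampling).**

1. A convex $1$-Lipschitz function of independent $\{0,1\}$-valued variables deviates from its mean, or its median, by more than $t$ with probability at most $C\exp(-ct^2)$, for absolute constants $C,c>0$ [22].
2. Let $b$ be uniform among the vectors in $\{0,1\}^{n'}$ with $d$ ones, and let $x\perp\mathbf 1$. Then $b^Tx$ has mean zero and variance $\frac{d(n'-d)}{n'(n'-1)}\|x\|^2$. It is asymptotically normal whenever $\|x\|_\infty$ is negligible compared with its standard deviation [23]. ◇

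## 3 Steering the deformed consensus protocol

### 3.1 Problem formulation

The protocol of [2] is
$$\dot x(t)=-\Delta(s(t))\,x(t),\qquad \Delta(s)=(D-I)s^2-As+I. \tag{1}$$
A *signal* is a piecewise constant function $s:[0,T]\to[-1,1]$ with finitely many pieces, where $T\ge0$ is arbitrary. Its *transition matrix* $\Phi$ is defined by $x(T)=\Phi x(0)$. Liouville's formula gives
$$\det\Phi=\exp\Big(-nT-(2|E|-n)\int_0^Ts(t)^2\,dt\Big).$$
On a connected graph, therefore, $0<\det\Phi\le1$. Neither the orientation nor the overall scale can be chosen freely, which motivates the following definition.

**Definition 2 (Steerable graph).** A graph is *steerable* if every matrix in $GL_n^+$ is a positive multiple of a transition matrix of (1). ◇

**Theorem 1 (Steerability of random graphs).** *There is an absolute constant $C_0$ such that $G(n,p)$ is steerable w.h.p. whenever $(\log n)^{C_0}/n\le p\le1/2$.*

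**Remark 1.** For a steerable graph, $A$ and $D$ have no nontrivial common invariant subspace, and only scalars commute with both. Hence the graph is connected, is not regular, and has no nontrivial automorphism. In particular, none of the nine undirected families studied in [2] is steerable. ◇

### 3.2 Steerability conditions for a given graph

**Lemma 1 (Rank condition).** *Suppose that $\lambda_1-\lambda_2>\lambda_2-\lambda_n$, that some vertex $i$ has a degree shared by no other vertex, and that no eigenvector of $A$ vanishes at $i$. Then $I,A,D$ generate the Lie algebra $\mathfrak{gl}_n$.*

*Proof:* Suppose that $A$ and $D$ have a nontrivial common invariant subspace. Its orthogonal complement is also invariant. Since $d_i$ is a simple eigenvalue of $D$, one of the two contains $\mathbf e_i$. The other then contains an eigenvector of $A$ vanishing at $i$. So no such subspace exists.

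Let $\mathfrak g$ be the generated Lie algebra. It is closed under transposition, because its generators are symmetric. The map $X\mapsto vv^TX\Pi$ is the spectral projection of $[A,\cdot\,]$ for the eigenvalues greater than $\lambda_2-\lambda_n$, so it preserves $\mathfrak g$.

Let $Y=\{y\perp v: vy^T\in\mathfrak g\}$, and take $X\in\{A,D\}$ and $y\in Y$. Applying the projection to $X$ and to $[vy^T,X]$ shows that $\Pi Xv\in Y$ and $\Pi Xy\in Y$. Thus $\mathbb Rv+Y$ is invariant under $A$ and $D$, and so $Y=v^\perp$. The matrices $vy^T$ and $yv^T$ with $y\perp v$ generate $\mathfrak{sl}_n$. ■

Let $\mathcal S$ be the closure in $GL_n^+$ of the set of positive multiples of transition matrices. It is a semigroup, and
$$\exp(aA)\in\mathcal S\quad(a\in\mathbb R),\qquad \exp(-\tau D)\in\mathcal S\quad(\tau\ge0). \tag{2}$$
For the first inclusion, take $t=a/s>0$ in $\exp(t(I-\Delta(s)))$ and let $s\to0$. The second follows from Trotter's formula, since $\Delta(1)+\Delta(-1)=2D$.

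**Proposition 1 (A test for steerability).** *Let $\mathcal G$ be connected, and let $I,A,D$ generate $\mathfrak{gl}_n$. Then $\mathcal G$ is steerable if the following two conditions hold.*

*(i) There is $g\in\mathcal S$ such that, for each $k\in\{2,\dots,n-2\}$, the spectral radius of $\Lambda^kg$ is not an eigenvalue of $\Lambda^kg$.*

*(ii) For each $\sigma\in\{-1,1\}$, a unique vertex $i$ maximizes $\sigma d_i$, and there are $\tau\ge0$ and $c>-\lambda_n$ such that*
$$\mathbf e_i^T(A+cI)^{-1}\exp(\sigma\tau D)\,v<0.$$

*Proof:* Let $S$ consist of the transition matrices rescaled to have determinant one. This semigroup is path connected and contains $I$. By Property 1.1 it has nonempty interior in $SL_n$. Suppose that $S\ne SL_n$, and take the set of $k$-planes given by Property 1.2.

We build a cone as in [15]. Exterior multiplication by the fixed $(n-k)$-plane gives a linear form $f$ on $\Lambda^k\mathbb R^n$. Represent each of the $k$-planes by the decomposable vector $\omega$ with $f(\omega)=1$. These vectors form a compact set, so they generate a closed convex cone $K$ containing no line.

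For $g\in S$, the number $f((\Lambda^kg)\omega)$ is nonzero, and hence positive by connectedness. So $K$ is invariant under $S$, and therefore under $\mathcal S$. The span of $K$ is invariant under an open subset of $SL_n$, and hence under all of $SL_n$. Since $\Lambda^k\mathbb R^n$ is irreducible, $K$ is proper.

Condition (i) and Property 1.3 now force $k\in\{1,n-1\}$. Recall that the representation $\Lambda^{n-1}g$ is equivalent to $(\det g)(g^{-1})^T$. By (2), some proper cone in $\mathbb R^n$ is thus preserved by all the matrices $\exp(aA)$ and $\exp(\sigma\tau D)$, $\tau\ge0$. Here $\sigma=-1$ if $k=1$, and $\sigma=1$ otherwise.

Taking rescaled limits and integrals, we find that this cone is also preserved by $vv^T$, by $\mathbf e_i\mathbf e_i^T$, and by
$$(A+cI)^{-1}=\int_0^\infty\exp(-a(A+cI))\,da.$$
It is therefore preserved by $\mathbf e_i\mathbf e_i^T(A+cI)^{-1}\exp(\sigma\tau D)vv^T$. By (ii) and $v_i>0$, this rank-one matrix has negative trace, which contradicts Property 1.3. ■

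The matrix in condition (i) will come from a construction in four dimensions.

**Lemma 2 (A product of shears).** *Let $v$ be a unit vector, and let $w_1,w_2,w_3\in v^\perp$ be linearly independent. There is a finite product of matrices*
$$I+t\,vw_a^T,\qquad I+t\,w_av^T\qquad(t\ge0,\ a=1,2,3) \tag{3}$$
*whose restriction to $\operatorname{span}(v,w_1,w_2,w_3)$ has four distinct real eigenvalues satisfying*
$$\mu_1>3,\qquad -5/2<\mu_2<-3/2,\qquad |\mu_3|,|\mu_4|<3/4.$$

*Proof:* We work in this four-dimensional space. Let $w$ be the unit vector along $w_1+w_2+w_3$, and let $W$ be the plane orthogonal to $v$ and $w$. For mutually orthogonal $\alpha,\beta\in W$, put
$$g_t(\alpha,\beta)=(I+twv^T)\big(I+tv(w+\alpha)^T\big)\big(I+t(w+\beta)v^T\big)(I+tvw^T).$$
If $\alpha$ and $\beta$ are small, then $w$, $w+\alpha$ and $w+\beta$ are positive combinations of the $w_a$. In that case $g_t(\alpha,\beta)$ is a product of matrices (3).

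Let $\varepsilon_x$ denote exterior multiplication by $x$, and $\iota_y$ contraction with $y$. Since $\Lambda^k(I+txy^T)=I+t\varepsilon_x\iota_y$,
$$\lim_{t\to\infty}t^{-4}\Lambda^kg_t(\alpha,\beta)=\varepsilon_w\iota_v\,\varepsilon_v\iota_{w+\alpha}\,\varepsilon_{w+\beta}\iota_v\,\varepsilon_v\iota_w.$$
The limit annihilates $\Lambda^kW$ and every vector of the form $v\wedge\omega$. For $\eta\in\Lambda^{k-1}W$, it sends $w\wedge\eta$ to
$$w\wedge\iota_{w+\alpha}\big((w+\beta)\wedge\eta\big)=w\wedge(\eta-\beta\wedge\iota_\alpha\eta)=w\wedge\Lambda^{k-1}(I-\beta\alpha^T)\eta.$$

Every element of $SL(W)$ is a product of shears $I-\beta\alpha^T$, and each shear is a power of an arbitrarily small one. Write $h=\operatorname{diag}(-2,-1/2)$ as a product of $N$ small shears, and let $g_t$ be the corresponding product of the matrices $g_t(\alpha,\beta)$. Then
$$t^{-4N}\operatorname{tr}\Lambda^kg_t\to\operatorname{tr}\Lambda^{k-1}h\qquad(k=1,2,3).$$
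Since $\det g_t=1$, it follows that
$$t^{-4N}\det(\mu I-g_t)\to-\mu(\mu+2)(\mu+1/2).$$
Three eigenvalues tend to the simple roots $-2,-1/2,0$, and so are real for large $t$. The fourth tends to $+\infty$, because the trace does. Any sufficiently large $t$ proves the claim. ■

### 3.3 Steerability of random graphs

In this subsection $p$ is in the range of Theorem 1, and $C_0$ and $n$ are large. Constants in $O(\cdot)$ are absolute. The symbol $\tilde O(\cdot)$ also hides a power of $\ell$ whose exponent does not depend on $C_0$. By choosing $C_0$ large, we can thus make $\tilde O(1/\gamma)$ smaller than each of the fixed negative powers of $\ell$ needed below. Note that $\gamma^2\le\rho\le2\gamma^2$.

Define $H$, $R$ and $m$ by
$$A=\gamma H+pJ-pI,\qquad R=R(z)=(H+zI)^{-1},\qquad m=m(z)=\frac{z-\sqrt{z^2-4}}2.$$
For $z>2$ we have $m+1/m=z$ and $m=\int(x+z)^{-1}d\mu_{\rm sc}(x)$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$.

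**Definition 3 (Typical graph).** A graph is *typical* if it satisfies the following two conditions, with the implied constants provided by Lemma 3.

(T1) $\max_i|d_i-\rho|\le\gamma\ell$ and $\|H\|\le2+\ell^{-10}$.

(T2) For all $z\in[2+\ell^{-9},4]$ and $w\in\{\mathbf e,\mathbf e_1,\dots,\mathbf e_n\}$, we have $w^TRw=m+\tilde O(1/\gamma)$ and $\|R\mathbf 1\|_\infty=\tilde O(1)$. ◇

Condition (T2) is a weak form of the local semicircle laws of [24, 25]. We prove the version needed for our model by the usual Schur complement method.

**Lemma 3 (Typicality).** *$G(n,p)$ is typical w.o.p.*

*Proof:* The degree bound is Chernoff's inequality. The norm $\|H\|$ is a convex $O(1/\gamma)$-Lipschitz function of the edge indicators, so its bound follows from Properties 2.1 and 3.1. Under (T1) we have $\|R\|\le\ell^{10}$. The quantities in (T2) are then $\tilde O(\sqrt n)$-Lipschitz in $z$, so the probabilistic estimates are needed only on a grid of mesh $n^{-2}$.

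Let $H^{(i)}$ be $H$ without row and column $i$, and let $R^{(i)}$ be its resolvent. Let $h_i$ be column $i$ of $H$ without its zero diagonal entry. With $x=R\mathbf 1$ and $x^{(i)}=R^{(i)}\mathbf 1$, block inversion gives
$$\frac1{R_{ii}}=z-h_i^TR^{(i)}h_i,\qquad x_i=R_{ii}(1-h_i^Tx^{(i)}),\qquad x_j^{(i)}=x_j-\frac{R_{ji}x_i}{R_{ii}}. \tag{4}$$
Condition on $H^{(i)}$, assuming that $\|H^{(i)}\|\le2+\ell^{-10}$. The entries of $h_i$ are independent and centered, have variance $1/n$, and are bounded by $1/\gamma$. Apply Property 3.1 to $\|(R^{(i)})^{1/2}h_i\|$, and Bernstein's inequality to $h_i^Tx^{(i)}$. This gives, w.o.p.,
$$h_i^TR^{(i)}h_i=\tfrac1n\operatorname{tr}R^{(i)}+\tilde O(1/\gamma),\qquad |h_i^Tx^{(i)}|=\tilde O\big(1+\|x^{(i)}\|_\infty/\gamma\big). \tag{5}$$

*Diagonal entries.* Put $\bar m=\frac1n\operatorname{tr}R$. Since $|\operatorname{tr}R-\operatorname{tr}R^{(i)}|\le\|R\|$, equations (4) and (5) give $R_{ii}(z-\bar m)=1+\tilde O(1/\gamma)$. Averaging over $i$,
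$$(\bar m-m)(1/m-\bar m)=\tilde O(1/\gamma).$$
The roots $m$ and $1/m$ are at least $\ell^{-5}$ apart. At $z=4$ we have $\bar m<1<3<1/m$. By continuity in $z$, $\bar m=m+\tilde O(1/\gamma)$ on the whole interval, and so $R_{ii}=m+\tilde O(1/\gamma)$.

*The vector $R\mathbf 1$.* By (4), $\|x^{(i)}\|_\infty=\tilde O(\|x\|_\infty)$. Equations (4) and (5) then give $\|x\|_\infty=\tilde O(1+\|x\|_\infty/\gamma)$, and hence $\|x\|_\infty=\tilde O(1)$.

*The direction $\mathbf e$.* The function
$$f=\max_{\|w\|\le\ell^{10}}\big(2\mathbf e^Tw-w^T(H+zI)w\big)$$
is convex and $\tilde O(1/\gamma)$-Lipschitz in the edge indicators. Under (T1) it equals $\mathbf e^TR\mathbf e=\frac1n\sum_ix_i$.

We have shown that $x_i=m(1-h_i^Tx^{(i)})+\tilde O(1/\gamma)$ w.o.p., and $h_i^Tx^{(i)}$ has mean zero given $H^{(i)}$. Set the resolvents to zero when their norm conditions fail. All variables are then polynomially bounded, so the exceptional events contribute $O(1/n)$ to expectations. Hence $\mathbb Ef=m+\tilde O(1/\gamma)$, and Property 3.1 completes the proof. ■

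**Lemma 4 (Perron vector).** *For a typical graph, $\lambda_1=\rho+O(\gamma)$ and $|\lambda_j|\le(2+o(1))\gamma$ for $j\ge2$. The vector $u=vv^T\mathbf 1$ satisfies $\|u-\mathbf 1\|_\infty=O(\ell^2/\gamma)$. In particular, the graph is connected.*

*Proof:* The eigenvalue bounds follow from Weyl's inequality. For the vector we use power iteration, as in [26]. Let $k=\lceil\ell\rceil$. The number $\lambda_1^k$ and all entries of $A^k\mathbf 1$ lie in $[d_{\min}^k,d_{\max}^k]$. So the entries of $\lambda_1^{-k}A^k\mathbf 1$ are $1+O(\ell^2/\gamma)$. This vector differs from $u$ by at most $\sqrt n\,(O(1/\gamma))^k\le1/\gamma$ in norm. Finally, a simple largest eigenvalue with a positive eigenvector implies connectedness. ■

**Proposition 2 (Intermediate exterior powers).** *Every sufficiently large typical graph satisfies condition (i) of Proposition 1.*

*Proof:* Put
$$B=A/\gamma,\qquad P=(\rho I-D)/\gamma,\qquad \zeta=\Pi Pv,\qquad w_a=\exp(-aB)\zeta\quad(a=1,2,3).$$
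We first compute the limiting Gram matrix of the $w_a$. Let $\Pi_0=I-\mathbf e\mathbf e^T$. We have $\|v-\mathbf e\|=\tilde O(1/\gamma)$, $\|P\|\le\ell$ and $D\mathbf e=A\mathbf e$. Consequently, in norm,
$$\Pi B\Pi=\Pi_0H\Pi_0+o(1),\qquad \zeta=-\Pi_0H\mathbf e+o(1).$$
Let $\nu$ be the spectral measure of $\Pi_0H\Pi_0$ at the vector $\Pi_0H\mathbf e$. Block inversion gives
$$\frac1{\mathbf e^TR\mathbf e}=z+\mathbf e^TH\mathbf e-\int\frac{d\nu(x)}{x+z}.$$
All measures involved have bounded mass and support in $[-3,3]$, so convergence of their transforms for $3<z\le4$ implies weak convergence. By (T2), the spectral measure of $H$ at $\mathbf e$ tends to $\mu_{\rm sc}$, and so $\mathbf e^TH\mathbf e\to0$. The integral therefore tends to $z-1/m=m$, and $\nu\to\mu_{\rm sc}$. Thus
$$w_a^Tw_b\to\int\exp(-(a+b)x)\,d\mu_{\rm sc}(x).$$
The limit is a fixed positive definite $3\times3$ matrix.

Apply Lemma 2 to vectors with this limiting Gram matrix. It gives a product whose length and coefficients do not depend on $n$. Let $g_0$ be the same product formed with our vectors $v,w_1,w_2,w_3$. On their span, its matrix in this basis converges. On the orthogonal complement it is the identity. Hence $g_0$ has the eigenvalue $1$ with multiplicity $n-4$, and four eigenvalues tending to $\mu_1,\dots,\mu_4$. It is diagonalized by a matrix of bounded condition number.

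Next we approximate $g_0$ inside $\mathcal S$, using the conjugation device of [11]. Put
$$X_a=\exp(-a\lambda_1/\gamma)\,\exp(aB)\,P\exp(-aB).$$
By (2), both $\exp(tX_a)$ and $\exp(tX_a^T)$ belong to $\mathcal S$ for $t\ge0$. The block $vv^TX_a\Pi$ equals $vw_a^T$. Since $\|\Pi B\Pi\|\le3$ and $\lambda_1/\gamma\ge\gamma-O(1)$, the other three blocks have norm $O(\exp(-\gamma/2))$.

As $(vw_a^T)^2=0$, each factor of $g_0$ is within $o(1/n)$ of an element of $\mathcal S$. So some $g\in\mathcal S$ satisfies $\|g-g_0\|=o(1/n)$. By the Bauer–Fike theorem and continuity of eigenvalues, $g$ has $n-4$ eigenvalues of the form $1+o(1/n)$, and four that tend to $\mu_1,\dots,\mu_4$.

Let $2\le k\le n-2$. An eigenvalue of $\Lambda^kg$ of maximal modulus is the product of the eigenvalues near $\mu_1$ and $\mu_2$ with $k-2$ eigenvalues near $1$. It equals $(1+o(1))\mu_1\mu_2$, uniformly in $k$, and so has negative real part. ■

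For condition (ii), we evaluate the resolvent just beyond the lower edge of the spectrum. Fix $\sigma\in\{-1,1\}$. For $z=2+\kappa$ with $\kappa\in[\ell^{-9},\ell^{-8}]$, define
$$M=A+(p+\gamma z)I=\gamma(H+zI)+pJ,\qquad y=\exp\big(\sigma(D/\rho-I)\big)u,\qquad \xi=\rho M^{-1}y.$$
Under (T1), $M$ is positive definite. A bar over a vector denotes the mean of its entries.

**Lemma 5 (Estimates near the spectral edge).** *For a typical graph, the following hold uniformly for $\kappa,\kappa'\in[\ell^{-9},\ell^{-8}]$.*

*(a) For $w\in\{\mathbf e,\mathbf e_1,\dots,\mathbf e_n\}$,*
$$w^TR(2+\kappa)R(2+\kappa')w=\frac{1+o(1)}{\sqrt\kappa+\sqrt{\kappa'}}.$$

*(b) $\|M^{-1}\mathbf e_i\|/(M^{-1})_{ii}=O(\kappa^{-1/4})$ for every $i$.*

*(c) $\xi=(1+\sigma)\mathbf 1-(\sigma+o(1))R\mathbf 1+\mathbf r$, where the $o(1)$ term is a scalar and $\|\mathbf r\|=o(\sqrt n)$.*

*(d) $\|y-\mathbf 1\|_\infty$ and $|\bar\xi-1|$ are $O(\kappa^{-1/4}/\gamma)$.*

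*Proof:* (a) Assume that $\kappa'\ge\kappa$. If $\kappa'\ge(1+1/\ell)\kappa$, use the resolvent identity, (T2), and the derivative $m'(2+\kappa)=-(1+o(1))/(2\sqrt\kappa)$. Otherwise replace $\kappa'$ by $(1+1/\ell)\kappa$. By (T1), this changes each eigenvalue of $R(2+\kappa')$ by a factor $1+o(1)$.

(b) The Sherman–Morrison formula gives
$$\gamma M^{-1}=R-\frac{p\,R\mathbf 1\mathbf 1^TR}{\gamma+p\,\mathbf 1^TR\mathbf 1}. \tag{6}$$
By (T2), the second term sends $\mathbf e_i$ to a vector of norm $\tilde O(1/\sqrt n)$. Now use (a) and $(M^{-1})_{ii}\ge1/M_{ii}\ge1/(3\gamma)$.

(c) Let $\delta=A\mathbf 1/\rho-\mathbf 1$, so that $\|\delta\|_\infty=O(\ell/\gamma)$. Since $\mathbf 1-u\perp v$, Lemma 4 gives
$$\|u-A\mathbf 1/\lambda_1\|=\|A(\mathbf 1-u)\|/\lambda_1=\tilde O(\sqrt n/\gamma^2).$$
Expand the exponential in the definition of $y$, and use $\rho/\lambda_1=1+O(1/\gamma)$. Up to an error of norm $\tilde O(\sqrt n/\gamma^2)$, the vector $y$ equals
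$$\frac\rho{\lambda_1}\mathbf 1+(1+\sigma)\delta=(1+\sigma)\frac{M\mathbf 1}\rho-(\sigma+o(1))\mathbf 1.$$
Now apply $\rho M^{-1}$. Its norm is $\tilde O(\gamma)$, so the error becomes $o(\sqrt n)$. By (6) and $m\to1$,
$$\rho M^{-1}\mathbf 1=\frac{\rho}{\gamma+\rho\,\mathbf e^TR\mathbf e}R\mathbf 1=(1+o(1))R\mathbf 1.$$

(d) The bound on $y$ follows from (T1), Lemma 4 and $\ell^2\le\kappa^{-1/4}$. By (a) and (c), $\|\xi\|=O(\sqrt n\,\kappa^{-1/4})$. Multiplying $M\xi=\rho y$ by $\mathbf 1^T$ gives
$$\rho n\bar\xi+\gamma\mathbf 1^T(H+zI)\xi=\rho n\bar y,$$
which yields the bound on $\bar\xi$. ■

**Proposition 3 (Extreme exterior powers).** *$G(n,p)$ satisfies condition (ii) of Proposition 1 w.h.p.*

*Proof:* Fix $\sigma$ and an integer $N$, and put $\kappa_j=\ell^{-8-j/N}$ for $j=1,\dots,N$. We show that failure of (ii) forces $N$ asymptotically independent Gaussian variables to lie below one absolute constant.

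*Step 1: removing a vertex.* Fix a vertex $i$, and let $b\in\{0,1\}^{n-1}$ indicate its neighbors. In this proof a prime marks an object built from $\mathcal G'=\mathcal G-i$, and a hat denotes deletion of entry $i$ of a vector. We keep the constants $\rho,\gamma,\ell$ for $\mathcal G'$. Lemmas 3–5 still apply, since their error terms absorb the resulting factors $1+O(1/n)$. In particular, $\mathcal G$ and all its vertex-deleted subgraphs are typical w.o.p. We assume this in Steps 1 and 2.

The eigenvector equation gives $(\lambda_1I-A')\hat u=u_ib$. We have $\|b\|=O(\gamma)$ and $\lambda_1-\lambda_2'\ge\rho/2$. So the component of $\hat u$ orthogonal to $u'$ has norm $O(1/\gamma)$. By Lemma 4, its component along $u'$ is $c_*u'$ with $c_*=1+O(\ell^2/\gamma)$.

Away from $i$, the degree matrix of $\mathcal G$ is $D'+\operatorname{diag}(b)$. Since $\|b\|/\rho=O(1/\gamma)$, we obtain
$$\|\hat y-c_*y'\|=O(1/\gamma). \tag{7}$$

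*Step 2: a consequence of failure.* Suppose that $i$ is the unique maximizer of $\sigma d_i$ and that (ii) fails for $\sigma$. Taking $\tau=1/\rho$ and $c=p+\gamma z$, we have $\mathbf e_i^TM^{-1}y\ge0$ for every $\kappa=\kappa_j$.

With vertex $i$ listed first, block inversion gives
$$M^{-1}\mathbf e_i=(M^{-1})_{ii}\begin{pmatrix}1\\-(M')^{-1}b\end{pmatrix}.$$
Hence $b^T(M')^{-1}\hat y\le y_i$. Moreover, Lemma 5(b) gives $\|(M')^{-1}b\|=O(\kappa^{-1/4})$. Using (7), (T1) and Lemma 5(d), we find
$$b^T\xi'\le\rho+O(\gamma\kappa^{-1/4}),\qquad d_i\,\overline{\xi'}=\rho+O(\gamma\kappa^{-1/4}).$$
Let $\xi'_j$ be the vector $\xi'$ at $\kappa=\kappa_j$. Subtracting the two relations gives
$$Z_j:=\frac{\sqrt2\,\kappa_j^{1/4}}{\gamma}\,b^T\big(\xi'_j-\overline{\xi'_j}\,\mathbf 1\big)\le C_1\qquad(j=1,\dots,N), \tag{8}$$
where $C_1$ is an absolute constant. In particular, it does not depend on $N$.

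*Step 3: Gaussian limit.* For a fixed vertex $i$, condition only on a typical $\mathcal G'$ and on a value of $d_i$ with $|d_i-\rho|\le\gamma\ell$. The vectors $\xi'_j$ are then fixed, and $b$ is uniform among the vectors with $d_i$ ones. By Property 3.2, for $x\perp\mathbf 1$,
$$\operatorname{Var}(b^Tx)=(1+o(1))\gamma^2\|x\|^2/n.$$
The remainder in Lemma 5(c) thus contributes $o(1)$ in probability to $Z_j$. Therefore $Z_j=-(\sigma+o(1))\,b^Tx_j+o(1)$ in probability, where $x_j$ is the projection onto $\mathbf 1^\perp$ of
$$\sqrt2\,\kappa_j^{1/4}\gamma^{-1}R'(2+\kappa_j)\mathbf 1.$$
The mean of $R'\mathbf 1$ is $O(1)$, and $\kappa_j/\kappa_l\to\infty$ for $j<l$. Lemma 5(a) then shows that the covariance matrix of $(b^Tx_j)_{j\le N}$ tends to the identity. By (T2), $\|x_j\|_\infty=\tilde O(1/\gamma)\to0$.

By Property 3.2 and the Cramér–Wold device, $(Z_1,\dots,Z_N)$ tends to a standard Gaussian vector. This holds along every sequence of admissible conditionings, and hence uniformly. So (8) has conditional probability $\theta^N+o(1)$, where $\theta=\mathbb P(\mathcal N(0,1)\le C_1)<1$.

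*Step 4: selecting the extreme vertex.* Let $\mathcal E_i$ be the event that $\sigma d_i\ge\sigma d'_l+2$ for all $l\ne i$. This event is determined by $(\mathcal G',d_i)$. It implies that $i$ is the unique maximizer of $\sigma d_i$, so the events $\mathcal E_i$ are disjoint. By Property 2.2, one of them occurs w.h.p. Steps 2 and 3 give
$$\mathbb P(\text{(ii) fails for }\sigma)\le o(1)+(\theta^N+o(1))\sum_i\mathbb P(\mathcal E_i)\le\theta^N+o(1).$$
Let $n\to\infty$, and then $N\to\infty$. ■

*Proof of Theorem 1:* By Lemmas 3 and 4 and Property 2, w.h.p. the graph is connected and satisfies the hypotheses of Lemma 1. Propositions 2 and 3 provide the remaining hypotheses of Proposition 1. ■

**Remark 2.** The same proof works if signals take values in $[-\epsilon,\epsilon]$, for any $\epsilon>0$. Neither the generated Lie algebra nor the inclusions (2) change. ◇

## 4 Extensions

### 4.1 Exact formation control

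Let the agents move in $\mathbb R^q$, $1\le q\le n-1$, and let their positions be the rows of $X\in\mathbb R^{n\times q}$. The same signal acts on every coordinate:
$$\dot X=-\Delta(s(t))X.$$
The rank of $X$ is conserved. We call $X$ a *formation* if it has rank $q$, and ask when formations can be reached exactly, including their scale.

Let $\Sigma_q(s)$ be the sum of the $q$ smallest eigenvalues of $\Delta(s)$. Define
$$q^*(\mathcal G)=\max\{q\le n-1:\ \Sigma_q(s)<0\text{ for some }s\in[-1,1]\},$$
with $q^*=0$ if the set is empty.

**Theorem 2 (Dimension threshold).**

1. *On a steerable graph, every formation in $\mathbb R^q$ can be driven exactly to every other if and only if $q\le q^*(\mathcal G)$.*
2. *In the range of Theorem 1, $q^*(G(n,p))\ge\sqrt{np}/5$ w.h.p. For fixed $p\in(0,1/2]$, w.h.p.*
$$q^*(G(n,p))=(1+o(1))\frac{\sqrt{np}}{2(1-\sqrt{1-p})}.$$

*Proof:* (1) The average $\Sigma_q(s)/q$ is nondecreasing in $q$. So $q\le q^*$ if and only if $\Sigma_q(s)<0$ for some $s$. By Ky Fan's inequality,
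$$\frac d{dt}\log\det(X^TX)=-2\operatorname{tr}\big(\Delta(s)X(X^TX)^{-1}X^T\big)\le-2\Sigma_q(s).$$
If $q>q^*$, no signal can therefore take $X$ to $2X$.

Conversely, suppose that $\Sigma_q(s)<0$. Let the columns of $Y$ be orthonormal eigenvectors for the $q$ smallest eigenvalues of $\Delta(s)$. Then $\exp(-t\Delta(s))Y=Y\Gamma_t$, where $\Gamma_t$ is diagonal with determinant $\exp(-t\Sigma_q(s))$.

Since $q<n$, the group $GL_n^+$ is transitive on formations. By steerability, some transition matrix satisfies $\Phi Y=cYZ$, where $c>0$ and $Z$ is the permutation matrix of a $q$-cycle. Hence
$$\big(\Phi\exp(-t\Delta(s))\big)^qY=c^qY(Z\Gamma_t)^q=c^q\exp(-t\Sigma_q(s))\,Y.$$
So $Y$ can be dilated by arbitrarily large factors. The value $s=0$ contracts it by any prescribed factor, and thus every positive dilation of $Y$ is attainable.

To go from $X_0$ to $X_1$, choose one signal taking $X_0$ to $c_0Y$ and another taking $Y$ to $c_1X_1$, with $c_0,c_1>0$. Between them, insert the dilation by $1/(c_0c_1)$.

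(2) Assume that the graph is typical. At $s=\rho^{-1/2}$ we have $\|\Delta(s)-(2I-sA)\|=o(1)$, so
$$\Sigma_q(s)=(2+o(1))q-\rho^{-1/2}(\lambda_1+\dots+\lambda_q). \tag{9}$$
By Lemma 4, this is at most $(4+o(1))q-(1-o(1))\sqrt\rho$, which gives the first claim.

Now fix $p$. By (T2), the empirical spectral distribution of $H$ tends to $\mu_{\rm sc}$. Interlacing then gives $\lambda_j=(2+o(1))\gamma$ for $2\le j=O(\sqrt n)$. So (9) yields
$$q^*\ge(1-o(1))\frac\rho{2(\sqrt\rho-\gamma)}.$$
For arbitrary $s$, use $1+s^2(d_{\min}-1)\ge2|s|\sqrt{d_{\min}-1}$ and Lemma 4 to obtain
$$\Sigma_q(s)\ge|s|\Big((2-o(1))\,q(\sqrt\rho-\gamma)-(1+o(1))\rho\Big).$$
This gives the matching upper bound. ■

In particular, planar and spatial formations are w.h.p. exactly controllable throughout the range of Theorem 1.

### 4.2 One signal for an unknown graph

So far the signal has depended on the graph. We now let one signal serve many graphs.

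**Definition 4 (Degree similarity [27]).** An invertible real matrix $U$ is a *degree similarity* from $\mathcal G_1$ to $\mathcal G_2$ if $A_2=UA_1U^{-1}$ and $D_2=UD_1U^{-1}$. ◇

**Theorem 3 (Simultaneous steering).** *Let $\mathcal F$ be any set of steerable graphs on $\{1,\dots,n\}$, and let $F:\mathcal F\to GL_n^+$. The following are equivalent.*

1. *There is one signal whose transition matrix on each $\mathcal G\in\mathcal F$ is a positive multiple of $F(\mathcal G)$.*
2. *Whenever $U$ is a degree similarity from $\mathcal G_1\in\mathcal F$ to $\mathcal G_2\in\mathcal F$, the matrix $F(\mathcal G_2)$ is a positive multiple of $UF(\mathcal G_1)U^{-1}$.*

*Proof:* A degree similarity conjugates the transition matrices of every signal, so 1 implies 2. For the converse, it suffices to treat representatives $\mathcal G_1,\dots,\mathcal G_r$ of the degree-similarity classes.

Let $\bar d_j$ be the mean degree of $\mathcal G_j$. Let $\mathfrak h\subseteq(\mathfrak{sl}_n)^r$ be generated by the tuples $(A_j)_j$ and $(D_j-\bar d_jI)_j$. By steerability, $\mathfrak h$ projects onto each factor.

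Suppose that it does not project onto some pair of factors $j,l$. By Goursat's lemma, its image there is the graph of an automorphism of $\mathfrak{sl}_n$. Such an automorphism has the form $X\mapsto UXU^{-1}$ or $X\mapsto-UX^TU^{-1}$. In both cases $\operatorname{tr}A_j^2=\operatorname{tr}A_l^2$, so the two graphs have the same mean degree $\bar d$.

In the first case the graphs are degree-similar, contrary to their choice. In the second,
$$D_l+A_l=U(2\bar dI-D_j-A_j)U^{-1}.$$
The left side is positive semidefinite. So the largest eigenvalue of $D_j+A_j$ is at most $2\bar d=\mathbf e^T(D_j+A_j)\mathbf e$. Then $\mathbf e$ is an eigenvector and $\mathcal G_j$ is regular, contrary to Remark 1.

Thus $\mathfrak h$ projects onto every pair of factors. Fix $j$. For each $l\ne j$, there are elements of $\mathfrak h$ with arbitrary $j$-th component and zero $l$-th component. An iterated bracket of such elements, one for each $l$, vanishes outside factor $j$. These brackets span that factor, because $[\mathfrak{sl}_n,\mathfrak{sl}_n]=\mathfrak{sl}_n$. Hence $\mathfrak h=(\mathfrak{sl}_n)^r$.

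By Property 1.1, the tuples of rescaled transition matrices form a semigroup with nonempty interior in $(SL_n)^r$. Each of its components is all of $SL_n$, which is transitive on every Grassmannian. By Property 1.2, the semigroup is the whole group. ■

The next corollary uses one further result, from a recent preprint of Xiang [16]: almost all graphs are determined up to isomorphism by their adjacency spectrum together with that of their complement. Theorems 1–3 do not depend on it.

Call a map $F$ from the graphs on $\{1,\dots,n\}$ to $GL_n^+$ *equivariant* if relabeling a graph by a permutation matrix $U$ changes $F(\mathcal G)$ into $UF(\mathcal G)U^{-1}$. The transition matrix of any fixed signal is equivariant.

**Corollary 1 (Universality).** *There is a set $\mathcal U_n$, containing a fraction $1-o(1)$ of the graphs on $\{1,\dots,n\}$, with the following property. For every equivariant $F$, there is one signal whose transition matrix is a positive multiple of $F(\mathcal G)$ for every $\mathcal G\in\mathcal U_n$.*

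*Proof:* Let $\mathcal U_n$ consist of the steerable graphs that are determined by these two spectra. Theorem 1 and [16] give its size. Connected degree-similar graphs are cospectral and have cospectral complements [27, Lemma 4.4]. Within $\mathcal U_n$ they are therefore isomorphic. By Remark 1, a degree similarity between them is unique up to a scalar, so it is a multiple of a permutation matrix. Theorem 3 now applies. ■

**Example 1.** Graphs in $\mathcal U_n$ have no nontrivial automorphisms, so $F$ can be chosen freely on one representative of each of their isomorphism classes. Let all agents start at the same value, $x(0)=\mathbf 1$. Each of the following tasks is then accomplished on all of $\mathcal U_n$ by a signal that depends only on $n$ and on the task.

- *Leader election:* exactly one final state is positive.
- *Optimization:* the agents with positive final states form a maximum clique.
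- *Decision:* for a given isomorphism-invariant property, all final states are positive if the graph has the property, and all are negative otherwise. ◇

## 5 Conclusions and future work

On random undirected graphs with $(\log n)^{C_0}\le np\le n/2$, the parameter of the deformed consensus protocol controls w.h.p. the whole transition matrix, apart from its scale and orientation. It controls formations exactly up to a sharp dimension threshold. For almost all graphs of a given order, equivariant tasks can be performed up to scale without knowledge of the topology.

These are existence results. The proofs do not bound the duration of a signal, its number of switches, or its sensitivity to noise, so Example 1 makes no claim of efficiency. Such bounds are the natural next step. It also remains open whether steerability appears at the connectivity threshold itself, and what happens for bounded-degree or directed networks.

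## References

[1] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automat. Control*, 49, 2004.

[2] F. Morbidi. The deformed consensus protocol. *Automatica*, 49, 2013. Extended version: arXiv:1304.2132.

[3] A. Saade, F. Krzakala, and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.*, 27, 2014.

[4] P. Grindrod, D. J. Higham, and V. Noferini. The deformed graph Laplacian and its applications to network centrality analysis. *SIAM J. Matrix Anal. Appl.*, 39, 2018.

[5] D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026.

[6] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.*, 48, 2009.

[7] S. O'Rourke and B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM J. Control Optim.*, 54, 2016.

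[8] Z. Costello and M. Egerstedt. From global linear computations to local interaction rules. arXiv:1311.5959, 2013.

[9] S. Segarra, A. G. Marques, and A. Ribeiro. Distributed linear network operators using graph filters. arXiv:1510.03947, 2015.

[10] C. Godsil and S. Severini. Control by quantum dynamics on graphs. *Phys. Rev. A*, 81, 2010.

[11] V. Jurdjevic and I. Kupka. Control systems subordinated to a group action: accessibility. *J. Differential Equations*, 39, 1981.

[12] Yu. L. Sachkov. On invariant orthants of bilinear systems. *J. Dynam. Control Systems*, 4, 1998.

[13] L. A. B. San Martin. Invariant control sets on flag manifolds. *Math. Control Signals Systems*, 6, 1993.

[14] L. A. B. San Martin and P. A. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum*, 50, 1995.

[15] E. V. Castelani, J. A. N. Cossich, A. J. Santana, and E. C. Viscovini. Invariant cones for semigroups and controllability of bilinear control systems. arXiv:2107.11475, 2021.

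[16] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

[17] V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *J. Differential Equations*, 12, 1972.

[18] G. Birkhoff. Linear transformations with invariant cones. *Amer. Math. Monthly*, 74, 1967.

[19] V. H. Vu. Spectral norm of random matrices. *Combinatorica*, 27, 2007.

[20] B. Bollobás. *Random Graphs*, 2nd ed. Cambridge University Press, 2001.

[21] P. Lopatto and K. Luh. Tail bounds for gaps between eigenvalues of sparse random matrices. *Electron. J. Probab.*, 26, 2021. arXiv:1901.05948.

[22] M. Talagrand. A new look at independence. *Ann. Probab.*, 24, 1996.

[23] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 1960.

[24] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Spectral statistics of Erdős–Rényi graphs I: local semicircle law. *Ann. Probab.*, 41, 2013.

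[25] A. Knowles and J. Yin. The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.*, 66, 2013.

[26] P. Mitra. Entrywise bounds for eigenvectors of random graphs. *Electron. J. Combin.*, 16, 2009.

[27] C. Godsil and W. Sun. Degree-similar graphs. arXiv:2407.11328, 2024.
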